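\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\mathbf T}
\newcommand{\tO}{\widetilde O}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\hF}{\widehat F}
\newcommand{\hD}{\widehat D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title{\Large\bf Third-order accurate logrank tests for superiority\\ and the limits of the wild bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading error in the level of wild bootstrap logrank tests for right-censored two-sample data. The result covers single weights as well as projection-type and maximum-type combinations, and it confirms a conjecture of Ditzhaus and Pauly that the right multipliers depend on the studentization. It also shows that no choice of independent and identically distributed multipliers is second-order accurate. Every event changes the later risk sets, and the multipliers miss the resulting term of order $n^{-1/2}$. We then prove that simulating from the fitted null model removes this term, although the combined statistics are not pivotal. Applied to the asymptotic $p$-value, it gives a level error of $O(n^{-3/2+\varepsilon})$ for every $\varepsilon>0$, without loss of asymptotic power. The bound is uniform over censoring distributions with a common end of study. They may differ between the groups and need not be smooth or continuous.
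\end{abstract}

\section{Introduction}\label{sec:intro}

When hazards need not be proportional, superiority of a treatment is often tested by combining several weighted logrank statistics. The projection-type test of \citet{Brendel} is one such combination. Its null distribution depends on the two unknown censoring distributions, even in the limit, and permutation tests are in general only exact if these distributions agree \citep{Neuhaus}. \citet{DP} calibrate the test by the wild bootstrap of \citet{Lin}, which avoids the two nested Monte Carlo loops of the earlier permutation procedure. They prove that the level converges to the nominal one for all standardized multipliers with a finite fourth moment; see \citet{Dietrich} for a general theory of this kind. A first-order result cannot rank competing procedures, however, and three questions remain.
\begin{enumerate}
\item Which multipliers should be used with which studentization? In the simulations of \citet{DP} the ranking of Rademacher and Poisson multipliers is reversed when the covariance estimator is changed. In their appendix they conjecture that the two choices depend on each other.
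\item Is some choice second-order accurate, that is, does it have a level error of $o(n^{-1/2})$? For means of independent variables this is achieved by multipliers with third moment one \citep{Liu}, a property shared by the centered Poisson multipliers used in survival analysis \citep{Beyersmann,Dobler}.
\item How accurately can a one-sided combination test be calibrated under unequal censoring without returning to nested loops?
\end{enumerate}
The present paper addresses all three. Theorem~\ref{th:wild} gives the $n^{-1/2}$ term of the level and shows how multipliers and studentization interact. Theorem~\ref{th:imp} answers the second question in the negative, for any number of weights. Theorem~\ref{th:third} shows that a bootstrap from the fitted null model has error $O(n^{-1+\varepsilon})$, and $O(n^{-3/2+\varepsilon})$ if it is applied to the asymptotic $p$-value. This gains almost a full factor $n$ over the wild bootstrap. To our knowledge, the latter rate is new even for the classical one-sided logrank test.

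Several ideas are borrowed. Second-order expansions and the accuracy of Efron's bootstrap for censored data were studied by \citet{Gu} and \citet{LaiWang}. That the covariance between a martingale and its variation enters its expansion is known from \citet{Mykland}. Prepivoting is due to \citet{Beran}; \citet{Koike} uses it in a double wild bootstrap for non-pivotal maxima of independent sums. That resampling from an estimate restricted to the null can gain a further factor $n^{-1/2}$ was shown by \citet{DM}, and for parametric likelihood inference by \citet{DMS} and \citet{LY}. Resampling schemes that respect unequal censoring were proposed by \citet{HV} and \citet{Heinze}. We therefore claim no novelty for the principle behind Section~\ref{sec:null}. The contribution there is the proof that the gain survives when the nuisance parameter consists of two arbitrary distributions, the statistic is discrete and the rejection region is not smooth.

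Section~\ref{sec:setup} fixes the set-up, Section~\ref{sec:second} treats the wild bootstrap and Section~\ref{sec:null} its replacement. The appendix contains all proofs.

\section{Two-sample survival set-up}\label{sec:setup}

Let $T_{j,i}\sim F_j$ and $C_{j,i}\sim G_j$ $(j=1,2;\ i=1,\dots,n_j)$ be independent survival and censoring times, where $F_1,F_2$ are continuous. We test $H_=:\{F_1=F_2\}$ against superiority of the second group, $K_\geq:\{F_1\geq F_2,\ F_1\neq F_2\}$. Put $n=n_1+n_2$, $\kappa_j=n_j/n$ and $\kappa=\kappa_1$. The pooled observations are written as $O_i=(X_i,\delta_i,Z_i)$, $i\leq n$, with observed time $X_i$, event indicator $\delta_i$, and label $Z_i=1$ in the first group and $Z_i=0$ in the second.

Let $Y_j(t)$ count the subjects of group $j$ with $X_i\geq t$, let $Y=Y_1+Y_2$, and let $\hF$ be the pooled Kaplan--Meier estimator. For a vector $w=(w_1,\dots,w_m)^T$ of weight functions put
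\[
\widehat\pi_i=\frac{Y_1(X_i)}{Y(X_i)},\qquad \widehat w_i=\delta_i\,w(\hF(X_i-)),\qquad \xi_i=n^{-1/2}\widehat w_i(Z_i-\widehat\pi_i).
\]
The vector of weighted logrank statistics and its two usual covariance estimators are
\[
\T_n=\sum_i\xi_i,\qquad \hS=\frac1n\sum_i\widehat w_i\widehat w_i^T\,\widehat\pi_i(1-\widehat\pi_i),\qquad \hO=\sum_i\xi_i\xi_i^T .
\]
The normalization differs from that of \citet{DP} by a constant which cancels in all tests.

Under $H_=$, with $F=F_1=F_2$, the joint law of these rank statistics depends only on $n_1,n_2$ and on the \emph{design}
\[
D=(H_1,H_2),\qquad H_j(x)=\Pr(F(C_{j,1})\geq x)\quad(0\leq x\leq1).
\]
We fix $\eta>0$ and assume the following.
\begin{enumerate}
\item[(A1)] $\kappa\in[\eta,1-\eta]$, and there is $\tau\in[\eta,1-\eta]$ such that $H_1,H_2\geq\eta$ on $[0,\tau]$ and $H_1=H_2=0$ on $(\tau,1]$.
\item[(A2)] $w_1,\dots,w_m$ are linearly independent polynomials.
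\end{enumerate}
Assumption (A1) says that follow-up is stopped at a time at which a positive fraction of each group is still at risk. The censoring is otherwise arbitrary. Assumption (A2) covers the default weights $1$, $(1-x)^4$, $x^4$ of \citet{DP}.

On $[0,\tau]$ define
\[
\pi=\frac{\kappa_1H_1}{\kappa_1H_1+\kappa_2H_2},\qquad v=\frac{\kappa_1\kappa_2H_1H_2}{\kappa_1H_1+\kappa_2H_2}.
\]
Both $\hS$ and $\hO$ estimate the positive definite matrix $\Sigma=\int_0^\tau ww^Tv\dd x$. The second-order behavior is governed by the two arrays
\begin{align}
\gamma_{abc}&=\int_0^\tau w_aw_bw_c\,(1-2\pi)\,v\dd x,\label{eq:gamma}\\
\rho_{abc}&=-\int_0^\tau (w_bw_cv)(x)\int_0^x w_a(x')\,\{1-\pi(x')-\pi(x)\}\,\frac{\mathrm dx'}{1-x'}\dd x.\label{eq:rho}
\end{align}
The array $\gamma$ collects the skewness of the single increments $\xi_i$. The array $\rho$ is the asymptotic covariance between the $a$th entry of $\T_n$ and $n^{1/2}\hS_{bc}$. We call it the \emph{feedback}: an event removes a subject from one group rather than the other and so changes the variance of all later increments. The third cumulant in the expansion of $\T_n$ turns out to be the symmetrization of $n^{-1/2}(\gamma+3\rho)$.

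We write $\tO(a_n)$ for a term that is $O(n^\varepsilon a_n)$ for every $\varepsilon>0$.

\section{Second-order asymptotics of combination tests}\label{sec:second}

\subsection{Combinations of weighted logrank statistics}

We consider test statistics $f(\T_n,\hS)$, where for positive definite $\Gamma$ the function $f$ is one of
\[
f_{\rm pro}(x,\Gamma)=\max_{\beta\geq0,\ \beta^T\Gamma\beta\leq1}\beta^Tx,\qquad
f_{\max}(x,\Gamma)=\max_a\frac{x_a}{\Gamma_{aa}^{1/2}},\qquad
f_{\rm two}(x,\Gamma)=(x^T\Gamma^{-1}x)^{1/2}.
\]
For singular $\Gamma$ we set $f=0$. The square of $f_{\rm pro}(\T_n,\hS)$ is the projection statistic $S_n$ of \citet{Brendel} and \citet{DP}. The second choice gives the maximum combination test and the third the two-sided quadratic form test. For $m=1$ the first two give the one-sided weighted logrank test.

Let $\varphi_\Omega$ be the $N(0,\Omega)$ density and put
\[
R(\Gamma,u)=\{x:f(x,\Gamma)>u\},\qquad \Psi(u;\Omega,\Gamma)=\int_{R(\Gamma,u)}\varphi_\Omega .
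\]
For $p\in(0,1/2)$ the equation $\Psi(u;\Omega,\Gamma)=p$ has a unique solution $u=q_p(\Omega,\Gamma)>0$, which is smooth in all arguments (Lemma~\ref{lem:regions}). We fix $\alpha\in(0,1/2)$ and abbreviate $q=q_\alpha(\Sigma,\Sigma)$.

The level errors are linear in $\gamma$ and $\rho$. To describe them let
\[
J_a(\Gamma_1,\Gamma_2,\Gamma_3)=-\int_{R(\Gamma_1,\,q_\alpha(\Gamma_2,\Gamma_3))}\partial_a\varphi_\Sigma .
\]
Let $B=(B_{abc})$ be an array that is symmetric in $b,c$. Differentiate $J_a$ at $(\Sigma,\Sigma,\Sigma)$ with respect to $\Gamma_k$ in the direction of the matrix $(B_{abc})_{b,c}$, and denote the sum of these derivatives over $a$ by $\cD_k(B)$. Further, set
\[
\cH(B)=-\sum_{a,b,c}B_{abc}\int_{R(\Sigma,q)}\partial_a\partial_b\partial_c\varphi_\Sigma,\qquad
\cF=\tfrac12\cH+\cD_1+\cD_2+\cD_3 .
\]
These linear functionals depend only on $f$, $\alpha$ and $\Sigma$.

\subsection{Wild bootstrap}\label{sec:wild}

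Let $M_1,\dots,M_n$ be i.i.d.\ multipliers, independent of the data, with mean $0$, variance $1$, third moment $\mu_3$ and a finite exponential moment of $|M_1|$. The wild bootstrap version of $\T_n$ is $\T_n^M=\sum_iM_i\xi_i$. It can be studentized by one of three matrices, which we code by $(s_1,s_2)$:
\begin{align*}
\text{(i)}\quad&\Gamma^M=n^{-1}\textstyle\sum_iM_i^2\,\widehat w_i\widehat w_i^T\widehat\pi_i(1-\widehat\pi_i),&&(s_1,s_2)=(0,0);\\
\text{(ii)}\quad&\Gamma^M=\hO,&&(s_1,s_2)=(1,0);\\
\text{(iii)}\quad&\Gamma^M=\textstyle\sum_iM_i^2\,\xi_i\xi_i^T,&&(s_1,s_2)=(1,1).
\end{align*}
The data may be studentized by $\widehat\Gamma=\hS$ (coded $s_0=0$) or by $\widehat\Gamma=\hO$ (coded $s_0=1$). The test $\phi^M_{n,\alpha}$ rejects if $f(\T_n,\widehat\Gamma)$ exceeds the conditional $(1-\alpha)$-quantile of $f(\T_n^M,\Gamma^M)$. The main proposal of \citet{DP} is $s_0=0$ with (i). Their appendix uses $s_0=0$ with (ii), since $\hO$ is the conditional covariance of $\T^M_n$. The choice $s_0=1$ with (iii) is the classical bootstrap-$t$.

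We need a condition that keeps $\T_n^M$ away from a lattice.
\begin{enumerate}
\item[(A3)] Either $\limsup_{|t|\to\infty}|Ee^{\ii tM_1}|<1$, or there is an interval in $(0,\tau)$ on which $H_1,H_2$ are Lipschitz and $H_1/H_2$ is not constant.
\end{enumerate}
The second alternative admits Rademacher and Poisson multipliers.

\begin{theorem}[Level of the wild bootstrap]\label{th:wild}
Suppose that $H_=$ holds with a fixed design and that (A1)--(A3) are fulfilled. Then, locally uniformly in $\alpha$,
\[
E(\phi^M_{n,\alpha})=\alpha+n^{-1/2}e+\tO(n^{-1}),
\]
where
\begin{equation}\label{eq:e}
e=\cF(\rho)+\frac{1-\mu_3}{6}\,\cH(\gamma)+(s_0-s_2\mu_3)\,\cD_1(\gamma)+\cD_2(\gamma)+s_1\cD_3(\gamma).
\end{equation}
For a one-sided test with $m=1$, write $\sigma^2=\Sigma$, let $z$ be the standard normal $(1-\alpha)$-quantile and let $\varphi=\varphi_1$. Then
\begin{equation}\label{eq:e1}
e=\frac{\varphi(z)}{\sigma^3}\Bigl[-\frac\rho2+\gamma\Bigl\{(1-\mu_3)\frac{z^2-1}{6}-(1+s_0-s_1-s_2\mu_3)\frac{z^2}{2}\Bigr\}\Bigr].
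\end{equation}
\end{theorem}

For $f_{\rm two}$ the regions are symmetric and the integrands are odd, so that $e=0$. The $n^{-1/2}$ term is thus a feature of one-sided testing.

Formula \eqref{eq:e1} gives the conjecture of \citet{DP} a precise form. The term in $\gamma$ vanishes at all levels in exactly two cases: $\mu_3=1$ with $s_0=0$ and (ii), and $\mu_3=1$ with $s_0=1$ and (iii). With (i) no multiplier achieves this. For $s_0=0$, $\gamma\neq0$ and a fixed $z\neq1$, the third moment that makes $e$ vanish is
\[
\mu_3=1-\frac{3\rho/\gamma}{z^2-1}\ \text{ for (ii)},\qquad \mu_3=1-\frac{3\rho/\gamma+3z^2}{z^2-1}\ \text{ for (i)}.
\]
At $\alpha=5\%$ these values differ by $4.76$, whatever the design.

As an example take the logrank weight $w\equiv1$ and equal censoring. Then $\gamma=(1-2\kappa)\sigma^2$ and $\rho=-\bar a\gamma$, where $\bar a$ is the mean cumulative hazard at an observed event. Once $\bar a>1/3$, the true skewness $\gamma+3\rho$ has the opposite sign of the skewness $\gamma$ that multipliers with $\mu_3=1$ reproduce. Table~\ref{tab} evaluates the expansion in one such situation. It shows a reversal of the kind reported by \citet{DP}.

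\begin{table}[ht]
\centering
\caption{The two-term approximation $\alpha+n^{-1/2}e$ in \% for the logrank test with $s_0=0$, $\alpha=2.5\%$, $\kappa=2/3$, equal censoring, $\bar a=1/2$ and $100$ expected events. The values are computed from \eqref{eq:e1}, not simulated.}\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
studentization & $\mu_3=0$ (normal) & $\mu_3=1$ (standardized gamma)\\
\hline
(i) & 2.99 & 3.19\\
(ii) & 2.20 & 2.40\\
\hline
\end{tabular}
\end{table}

The feedback term $\cF(\rho)$ in \eqref{eq:e} depends neither on the multipliers nor on the studentization. The next result shows that the other terms cannot compensate for it.

\begin{theorem}[No wild bootstrap is second-order accurate]\label{th:imp}
(a) Let $f=f_{\rm pro}$ or $f=f_{\max}$, and let (A2) hold with $w(0)\geq0$, $w(0)\neq0$. For all $\alpha\in(0,1/2)$, $\kappa_0\in(0,1)$ and $\bar\mu<\infty$ there is a design, satisfying (A1) for some $\eta>0$, such that
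\[
\lim_{n\to\infty} n^{1/2}\{E(\phi^M_{n,\alpha})-\alpha\}>0\qquad\text{if }n_1/n\to\kappa_0,
\]
for all six studentizations and all multiplier laws with $|\mu_3|\leq\bar\mu$. There is another design for which all these limits are negative.

(b) Consider the one-sided logrank test, $w\equiv1$. Let the design satisfy (A1) and the second alternative in (A3), and let $H_1/H_2$ be nonincreasing on $(0,\tau]$. Then there is $\kappa_0\in(0,1)$ for which the above limit is one and the same positive number for all multiplier laws and all six studentizations.
\end{theorem}

Part (a) applies to every system of nonnegative polynomial weights satisfying (A2) that contains the logrank weight. Part (b) applies, for instance, to exponential survival and censoring times, with heavier censoring in the first group and a fixed end of study. In that situation not even knowledge of the design helps in choosing the multipliers.

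\section{Bootstrapping the fitted null model}\label{sec:null}

To reproduce the feedback, the risk sets have to be resampled as well. Let $\widehat G_j$ be the Kaplan--Meier estimator of the censoring distribution in group $j$. We estimate the design by $\hD=(\widehat H_1,\widehat H_2)$, where
\[
\widehat H_j(x)=1-\widehat G_j(X_i-)\qquad\text{if }\delta_i=1\text{ and }\hF(X_i-)<x\leq\hF(X_i),
\]
$\widehat H_j(0)=1$, and $\widehat H_j=0$ beyond the largest value of $\hF$. A bootstrap sample for group $j$ consists of $n_j$ survival times that are uniform on $(0,1)$ and $n_j$ independent censoring times with $\Pr(C^*\geq x)=\widehat H_j(x)$. This is the censored data bootstrap of \citet{Efron} with the null hypothesis imposed and without ties among the events. Let $(\T_n^*,\hS^*)$ be computed from such a sample. We define two tests.
\begin{itemize}
\item $\phi^*_{n,\alpha}$ rejects if $f(\T_n,\hS)$ exceeds the conditional $(1-\alpha)$-quantile of $f(\T^*_n,\hS^*)$.
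\item $\phi^{**}_{n,\alpha}$ rejects if the asymptotic $p$-value $\widehat p=\Psi(f(\T_n,\hS);\hS,\hS)$ is smaller than the conditional $\alpha$-quantile of its bootstrap version. For singular $\hS$ we put $\widehat p=1$.
\end{itemize}

\begin{theorem}[Second- and third-order accuracy]\label{th:third}
Let (A2) hold. Under $H_=$, uniformly over all sample size ratios and designs that satisfy (A1),
\[
E(\phi^*_{n,\alpha})=\alpha+\tO(n^{-1})\qquad\text{and}\qquad E(\phi^{**}_{n,\alpha})=\alpha+\tO(n^{-3/2}).
\]
\end{theorem}

No condition like (A3) is needed. For a single weight, and for $f_{\rm two}$, the $p$-value is a fixed decreasing function of the statistic. In these cases the plain bootstrap test already has error $\tO(n^{-3/2})$. For $f_{\rm pro}$ the $p$-value is a chi-bar-square tail probability, whose mixing weights are elementary for $m\leq3$ \citep{Kudo}. With the three default weights of \citet{DP}, the test $\phi^{**}_{n,\alpha}$ therefore needs only one Monte Carlo loop. The test $\phi^*_{n,\alpha}$ needs only one loop for every $m$.

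The second ingredient, besides the feedback, is orthogonality. The estimation errors of $\hS$ and $\hO$ are in general correlated with $\T_n$, whereas that of $\hD$ is asymptotically uncorrelated with it. The leading fluctuation of the bootstrap critical value therefore has no effect on the level.

The gain in accuracy costs no asymptotic power.

\begin{theorem}[Local and fixed alternatives]\label{th:power}
Let (A2) hold, let $n_1/n\to\kappa_0\in(0,1)$, and let $\phi_n$ be $\phi^*_{n,\alpha}$ or $\phi^{**}_{n,\alpha}$.

(a) Under a fixed null model satisfying (A1), and under all alternatives contiguous to it, $E|\phi_n-\mathbf 1\{f(\T_n,\hS)>q\}|\to0$.

(b) Consider a fixed alternative with an end of study $t_0$, that is, $C_{j,1}\leq t_0$, $\Pr(C_{j,1}=t_0)>0$ and $0<F_j(t_0)<1$ for $j=1,2$. If $f(\T_n,\hS)\to\infty$ in probability, then $E(\phi_n)\to1$.
\end{theorem}

For $f_{\rm pro}$, the test in (a) with known critical value is the one to which the wild bootstrap test is asymptotically equivalent \citep[Theorem~6]{DP}. Hence all these tests have the same local power.

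\section{Discussion and Outlook}

For one-sided logrank tests the wild bootstrap has a level error of the same order as the normal approximation. Its multipliers and studentization act only on the part of the error that comes from the skewness of the increments, and for this part they have to be chosen together. The part caused by the changing risk sets is out of their reach. Simulating the fitted null model removes both parts. After prepivoting it also removes the term of order $n^{-1}$.

Our results are asymptotic, and we have not compared the procedures by simulation. Theorem~\ref{th:wild} does not explain differences between multipliers in balanced designs with equal censoring, where $e=0$. It also leaves out lattice multipliers under equal censoring, for which rounding effects of order $n^{-1/2}$ cannot be excluded. Natural next steps are follow-up until the risk sets are exhausted, which (A1) rules out, and multi-state models, where a similar feedback is to be expected.

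\begin{thebibliography}{99}\small
\bibitem[Albers et~al.(1976)]{ABZ} Albers, W., Bickel, P.~J. and van Zwet, W.~R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{Ann. Statist.} 4, 108--156.
\bibitem[Andersen et~al.(1993)]{ABGK} Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Beran(1988)]{Beran} Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.} 83, 687--697.
\bibitem[Beyersmann et~al.(2013)]{Beyersmann} Beyersmann, J., Di Termini, S. and Pauly, M. (2013). Weak convergence of the wild bootstrap for the Aalen--Johansen estimator of the cumulative incidence function of a competing risk. \emph{Scand. J. Stat.} 40, 387--402.
\bibitem[Bickel et~al.(1986)]{BGZ} Bickel, P.~J., G\"otze, F. and van Zwet, W.~R. (1986). The Edgeworth expansion for $U$-statistics of degree two. \emph{Ann. Statist.} 14, 1463--1484.
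\bibitem[Brendel et~al.(2014)]{Brendel} Brendel, M., Janssen, A., Mayer, C.-D. and Pauly, M. (2014). Weighted logrank permutation tests for randomly right censored life science data. \emph{Scand. J. Stat.} 41, 742--761.
\bibitem[Davidson and MacKinnon(1999)]{DM} Davidson, R. and MacKinnon, J.~G. (1999). The size distortion of bootstrap tests. \emph{Econometric Theory} 15, 361--376.
\bibitem[DiCiccio et~al.(2001)]{DMS} DiCiccio, T.~J., Martin, M.~A. and Stern, S.~E. (2001). Simple and accurate one-sided inference from signed roots of likelihood ratios. \emph{Canad. J. Statist.} 29, 67--76.
\bibitem[Dietrich et~al.(2023)]{Dietrich} Dietrich, M.~T., Dobler, D. and de Gunst, M.~C.~M. (2023). Wild bootstrap for counting process-based statistics. arXiv:2310.17308.
\bibitem[Ditzhaus and Pauly(2018)]{DP} Ditzhaus, M. and Pauly, M. (2018). Wild bootstrap logrank tests with broader power functions for testing superiority. arXiv:1808.05627.
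\bibitem[Dobler et~al.(2017)]{Dobler} Dobler, D., Beyersmann, J. and Pauly, M. (2017). Non-strange weird resampling for complex survival data. \emph{Biometrika} 104, 699--711.
\bibitem[Efron(1981)]{Efron} Efron, B. (1981). Censored data and the bootstrap. \emph{J. Amer. Statist. Assoc.} 76, 312--319.
\bibitem[Gu(1992)]{Gu} Gu, M. (1992). On the Edgeworth expansion and bootstrap approximation for the Cox regression model under random censorship. \emph{Canad. J. Statist.} 20, 399--414.
\bibitem[Heinze et~al.(2003)]{Heinze} Heinze, G., Gnant, M. and Schemper, M. (2003). Exact log-rank tests for unequal follow-up. \emph{Biometrics} 59, 1151--1157.
\bibitem[Heller and Venkatraman(1996)]{HV} Heller, G. and Venkatraman, E.~S. (1996). Resampling procedures to compare two survival distributions in the presence of right-censored data. \emph{Biometrics} 52, 1204--1213.
\bibitem[Koike(2024)]{Koike} Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
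\bibitem[Kud\^o(1963)]{Kudo} Kud\^o, A. (1963). A multivariate analogue of the one-sided test. \emph{Biometrika} 50, 403--418.
\bibitem[Lai and Wang(1993)]{LaiWang} Lai, T.~L. and Wang, J.~Q. (1993). Edgeworth expansions for symmetric statistics with applications to bootstrap methods. \emph{Statist. Sinica} 3, 517--542.
\bibitem[Lee and Young(2005)]{LY} Lee, S.~M.~S. and Young, G.~A. (2005). Parametric bootstrapping with nuisance parameters. \emph{Statist. Probab. Lett.} 71, 143--153.
\bibitem[Lin(1997)]{Lin} Lin, D.~Y. (1997). Non-parametric inference for cumulative incidence functions in competing risks studies. \emph{Stat. Med.} 16, 901--910.
\bibitem[Liu(1988)]{Liu} Liu, R.~Y. (1988). Bootstrap procedures under some non-i.i.d.\ models. \emph{Ann. Statist.} 16, 1696--1708.
\bibitem[Mykland(1993)]{Mykland} Mykland, P.~A. (1993). Asymptotic expansions for martingales. \emph{Ann. Probab.} 21, 800--818.
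\bibitem[Neuhaus(1993)]{Neuhaus} Neuhaus, G. (1993). Conditional rank tests for the two-sample problem under random censorship. \emph{Ann. Statist.} 21, 1760--1779.
\end{thebibliography}

\appendix
\section{The Proofs}

The main step is Proposition~\ref{prop}, an expansion for the probability that $\T_n$ falls into an estimated region. It is uniform over all designs satisfying (A1) and therefore also holds in the bootstrap world of Section~\ref{sec:null}.

We work under $H_=$ and, by rank invariance, take $F$ uniform on $(0,1)$. Put $A(x)=-\log(1-x)$, $y_j(x)=\kappa_jH_j(x)(1-x)$ and $y=y_1+y_2$. On $[0,\tau]$ we have $y_j\geq\eta^3$, $\pi=y_1/y$ and $v\dd x=(y_1y_2/y)\dd A$. The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$.

A quantity is \emph{negligible} if it is $O(n^{-N})$ for every $N$, and an event is negligible if its probability is. For a random variable, $W=\tO(a_n)$ means that $\{|W|>n^\varepsilon a_n\}$ is negligible for every $\varepsilon>0$. If $a_n$ is a power of $n$ and $|W|$ is bounded by a power of $n$, this implies $E|W|=\tO(a_n)$. In Sections~\ref{app:prep}--\ref{app:prop} all bounds are uniform over the designs and ratios allowed by (A1).

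We use the standard fact that, given the past and the time of the next event, its label is Bernoulli with parameter $\widehat\pi_i$ \citep{ABGK}. In the order of the events, the $\xi_i$ are thus martingale differences of size $O(n^{-1/2})$. By Azuma's inequality, $\{|\T_n|>\log n\}$ is negligible.

\subsection{Preparations}\label{app:prep}

Write $\theta=(\Gamma,u)$ with $\Gamma$ positive definite and $u>0$.

\begin{lemma}\label{lem:regions}
For every Schwartz function $g$ the map $\theta\mapsto\int_{R(\theta)}g$ is smooth. On compact sets its derivatives of order $j$ are bounded by $C_j\max_{|\nu|\leq j}\sup_x(1+|x|)^{m+1+j}|\partial^\nu g(x)|$. The function $\Psi$ is smooth with $\partial_u\Psi<0$ for $u>0$, and $q_p$ is well defined and smooth. For $\Gamma,\Gamma'$ in a compact set,
\[
|f(x,\Gamma)-f(x',\Gamma')|\leq C(|x-x'|+|x||\Gamma-\Gamma'|).
\]
\end{lemma}

\begin{proof}
We parametrize $R(\theta)$ by a fixed set. For $f_{\max}$ take $x_a=u\Gamma_{aa}^{1/2}b_a$ on $\{\max_a b_a>1\}$, and for $f_{\rm two}$ take $x=u\Gamma^{1/2}b$ on $\{|b|>1\}$.

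For $f_{\rm pro}$, the maximizer $\beta\geq0$ of $2\beta^Tx-\beta^T\Gamma\beta$ is characterized by $x=\Gamma\beta-\beta'$ with $\beta'\geq0$ and $\beta^T\beta'=0$, and then $f^2=\beta^T\Gamma\beta$. Hence $b\mapsto\Gamma b^+-b^-$ is a bijection of $\R^m$, and
\[
x=\lambda\Gamma b^+-b^-,\qquad\lambda=u|b^+|\,/\,\{(b^+)^T\Gamma b^+\}^{1/2},
\]
maps $\{|b^+|>1\}$ bijectively onto $R(\theta)$. As $\lambda$ is homogeneous of degree zero, the Jacobian is $\lambda^{|I|}\det(\Gamma_{ac})_{a,c\in I}$ with $I=\{a:b_a>0\}$.

In all three cases $|x|\asymp|b|$, the $\theta$-derivatives of $x$ are $O(|b|)$, and those of the Jacobian are bounded. Differentiating under the integral gives the first claim and the smoothness of $\Psi$. Since $f$ is positively homogeneous in $x$, polar coordinates give $\partial_u\Psi<0$. Moreover $\Psi(0+;\Omega,\Gamma)\geq1/2$, so the implicit function theorem applies to $q_p$. Finally, $f(\cdot,\Gamma)$ is the support function of a bounded set, and $f(x,\Gamma')=f(x,\Gamma)(1+O(|\Gamma-\Gamma'|))$ by the definitions.
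\end{proof}

Next we set up a calculus for stochastic expansions. Let $P_n$ be the empirical measure of the $O_i$, let $P=EP_n$ and $\G=n^{1/2}(P_n-P)$. A \emph{kernel} is a uniformly bounded measurable function $h=h^D$ of finitely many observations. It may depend on $D$ and $\kappa$. For every kernel,
\begin{equation}\label{eq:vstat}
\G^{\otimes k}h(O_i;\cdot)=\tO(1).
\end{equation}
Indeed, for even $N$ the $N$th moment is $n^{-kN/2}$ times a sum of bounded terms indexed by $kN$ subjects. A term vanishes if a subject other than $i$ occurs exactly once, and only $O(n^{kN/2})$ terms remain.

For two designs with the same $\kappa$ let $d(D,D')=\sum_j\int_0^1|H_j-H_j'|\dd x$. Couple the observations $O_i$ and $O_i'$ of each subject by using the same survival time and quantile-coupled censoring times. Call a kernel \emph{stable} if
\[
E|h^D(O_{i_1},\dots,O_{i_k})-h^{D'}(O'_{i_1},\dots,O'_{i_k})|\leq C\,d(D,D')
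\]
for all choices of subjects, distinct or not. Stability is preserved by smooth functions (in particular sums and products), by identifying arguments, and by integrating out an argument within a group. The kernels $Z_i$, $\delta_i$, $\delta_i\mathbf 1\{X_l\geq X_i\}$ and $\delta_i\delta_l\mathbf 1\{X_l<X_i\}$ are stable, because they can only change if a uniform survival time falls between two coupled censoring times.

An array $(W_i)_{i\leq n}$ is \emph{regular} if, for every $N$,
\[
W_i=h_0(O_i)+n^{-1/2}\G h_1(O_i;\cdot)+\sum_{j=2}^Nn^{-j/2}W_{j,i}+\tO(n^{-(N+1)/2}),
\]
where each $W_{j,i}$ is a finite sum of terms \eqref{eq:vstat} with $k\geq0$. All kernels are required to be stable, the same for all $i$, and free of $n$ except through $\kappa$. If nothing depends on $i$, we speak of a regular statistic with \emph{limit} $h_0$ and \emph{influence function} $h_1$. Define
\[
\ell(X,\delta,Z)=\delta\,w(X)(Z-\pi(X))-\int_0^Xw\,(Z-\pi)\dd A .
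\]
This function has mean zero in each group, and $P(\ell\ell^T)=\Sigma$.

\begin{lemma}\label{lem:regular}
(a) For every polynomial $\Phi$ the average $n^{-1}\sum_i\delta_i\Phi(\hF(X_i-),\widehat\pi_i,Z_i)$ is regular with limit $P[\delta\,\Phi(X,\pi(X),Z)]$. In particular, $n^{-1/2}\T_n$ is regular with limit $0$ and influence function $\ell$, and $\hS,\hO$ are regular with limit $\Sigma$. Their influence functions satisfy
\[
P(\ell_ah^\Sigma_{bc})=\rho_{abc},\qquad P(\ell_ah^\Omega_{bc})=\rho_{abc}+\gamma_{abc}.
\]
(b) Outside a negligible event, $\hD$ satisfies (A1) with $\eta^2/2$ in place of $\eta$. Moreover $d(\hD,D)=\tO(n^{-1/2})$, and the vector $\Lambda(D)=(\Sigma,\gamma,\rho)$ satisfies
\[
\Lambda(\hD)=\Lambda(D)+n^{-1/2}\G h+\tO(n^{-1})
\]
with a bounded $h$ such that $P(h\ell_a)=0$ for all $a$.
\end{lemma}

\begin{proof}
\emph{Regularity.} The constant $1/n$ and stable kernels evaluated at $O_i$ are regular. By \eqref{eq:vstat} and Taylor's theorem, regularity is preserved by functions that are smooth near a fixed compact set containing the values of the limits. It is also preserved by
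\[
(W_i)\mapsto\Bigl(n^{-1}\sum_lg(O_i,O_l)W_l\Bigr)
\]
for stable $g$, as one sees by writing the average as an integral against $P+n^{-1/2}\G$.

Thus $\delta_iY_j(X_i)/n+1-\delta_i$ is regular with a limit bounded away from zero, and $\delta_i\widehat\pi_i$ is regular. Almost surely no event is tied with another observation, so that
\[
\log(1-\hF(X_i-))=\frac1n\sum_l\delta_l\mathbf 1\{X_l<X_i\}\,n\log(1-1/Y(X_l)).
\]
The last factor is a smooth function of $Y(X_l)/n$ and $1/n$. Hence $\delta_i\hF(X_i-)$ is regular with limit $\delta_iX_i$, and $\hF(\tau)$ is regular with limit $\tau$. The same holds for the groupwise Kaplan--Meier estimators $\hF_j$. This proves the regularity in (a).

In $n^{-1/2}\T_n$ the limit and the first-order contribution of $\hF$ vanish, since $P(Z=1\mid X,\delta=1)=\pi(X)$. The influence function of $Y_1(x)/Y(x)$ is $\mathbf 1\{X\geq x\}(Z-\pi(x))/y(x)$, and events have intensity $y\dd A$. This gives $\ell$.

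For (b) we use the identity
\begin{equation}\label{eq:KM}
Y_j(t)/n_j=(1-\hF_j(t-))(1-\widehat G_j(t-)).
\end{equation}
It shows that $\delta_i(1-\widehat G_j(X_i-))$ is regular with limit $\delta_iH_j(X_i)$. It also gives $\widehat H_j\geq Y_j(\tau)/n_j$ on $[0,\hF(\tau)]$, which yields (A1). For some $\epsilon_n=\tO(n^{-1/2})$ we obtain
\[
H_j(x+\epsilon_n)-\epsilon_n\leq\widehat H_j(x)\leq H_j(x-\epsilon_n)+\epsilon_n,
\]
and the monotonicity of $H_j$ gives $d(\hD,D)=\tO(n^{-1/2})$. The functions $\widehat H_j$ are constant on cells of length $(1-\hF(X_i-))/Y(X_i)=\tO(n^{-1})$. Up to $\tO(n^{-1})$, the integrals defining $\Lambda(\hD)$ therefore equal their single or double Riemann sums over these cells. These sums are regular with limit $\Lambda(D)$.

\emph{Covariances.} For any of these statistics let $\Theta(P')$ be obtained by replacing $P_n$ by $P'$ and the constant $1/n$ by $0$. The same Taylor expansions give $\Theta(P')=\Theta(P)+(P'-P)h_1+O(\|P'-P\|_{\rm TV}^2)$. Let $P_\epsilon$ be the model with unchanged censoring in which the hazard of subjects with label $Z$ is multiplied by $1+\epsilon w_a(Z-\pi)$. Then $\mathrm dP_\epsilon/\mathrm dP=1+\epsilon\ell_a+O(\epsilon^2)$, so that
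\[
P(h_1\ell_a)=\frac{\mathrm d}{\mathrm d\epsilon}\Theta(P_\epsilon)\Big|_{\epsilon=0}.
\]
Under $P_\epsilon$ the pooled hazard is multiplied by $1+\epsilon w_a(\pi_\epsilon-\pi)=1+O(\epsilon^2)$, where $\pi_\epsilon$ is the new value of $y_1/y$. So the limit of $\hF$ and its density do not move to first order. By \eqref{eq:KM} the limit of $\widehat G_j$ does not move at all. This proves the orthogonality in (b).

In the limit of $\hS$ only the factor $y_1y_2/y$ moves to first order. Its logarithmic derivative at $x$ is
\[
-(1-\pi(x))\int_0^xw_a(1-\pi)\dd A+\pi(x)\int_0^xw_a\pi\dd A=-\int_0^xw_a\{1-\pi-\pi(x)\}\dd A,
\]
which gives \eqref{eq:rho}. Finally, $\hO-\hS=n^{-1}\sum_i\widehat w_i\widehat w_i^T(1-2\widehat\pi_i)(Z_i-\widehat\pi_i)$. Under $P_\epsilon$ its $(b,c)$ entry has the limit $\epsilon\gamma_{abc}+O(\epsilon^2)$.
\end{proof}

\subsection{Characteristic functions}

\begin{lemma}[Low frequencies]\label{lem:low}
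For every kernel $h$ of $k\geq0$ arguments and every $N$ there are polynomials $Q_j$ with bounded coefficients such that, uniformly for $|t|\leq\log n$,
\[
E\bigl[e^{\ii t^T\G\ell}\,\G^{\otimes k}h\bigr]=e^{-t^T\Sigma t/2}\sum_{j=0}^Nn^{-j/2}Q_j(t)+\tO(n^{-(N+1)/2}).
\]
The coefficients depend only on $h$, $D$ and $\kappa$. If $h$ is stable, they are Lipschitz in $D$ with respect to $d$. For $k=1$ we have $Q_0(t)=\ii t^TP(h\ell)$.
\end{lemma}

\begin{proof}
Write $\G^{\otimes k}h$ as $n^{-k/2}$ times a sum over $k$-tuples of subjects. Sort the tuples by their pattern of coincidences and by the groups involved. Consider a pattern with $b=b_1+b_2$ distinct subjects, of whom $b_j$ are from group $j$ and $s$ occur only once. The number of its tuples is a polynomial in $n$ of degree $b\leq(k+s)/2$ whose coefficients depend on $\kappa$.

The expectation for such a tuple has two factors. The other subjects contribute $\prod_j\psi_j(n^{-1/2}t)^{n_j-b_j}$, where $\psi_j$ is the characteristic function of $\ell$ in group $j$. Expanding $\log\psi_j$ shows that this factor has the asserted form. The second factor is the expectation of the summand times $\prod e^{\ii t^T\ell(O_i)/\sqrt n}$, the product being over the $b$ subjects. For each subject that occurs once we may subtract $1$ from its exponential. The Taylor expansion of this factor therefore starts at order $n^{-s/2}$, and no positive power of $n$ remains.

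All coefficients are polynomials in $\kappa$ and in expectations of products of $h$ and entries of $\ell$. This gives the Lipschitz property. The formula for $Q_0$ is the case $b=s=k=1$.
\end{proof}

The next lemma replaces Cram\'er's condition. Bounding a characteristic function through the spread of rank scores goes back to \citet{ABZ}, and expanding the nonlinear part is familiar from $U$-statistics \citep{BGZ}. Here we exchange the labels of pairs of events whose distance in rank is matched to the frequency.

\begin{lemma}[High frequencies]\label{lem:high}
Let $r\in\{1/2,1\}$ and $\varepsilon\in(0,1/4]$, let $h$ be bounded and put $V=(\hS-\Sigma,\,n^{-r}\G h)$. Suppose that $\log n\leq|t|\leq n^{r+1/2-\varepsilon}$, and let $K$ be a smooth function whose derivatives of order $j\geq0$ are bounded by $(\log n)^{C_j}|t|^j$. Then $E[e^{\ii t^T\T_n}K(V)]$ is negligible, uniformly in $t$ and $K$.
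\end{lemma}

\begin{proof}
\emph{Scores.} Number the events in time order. Let $Y_{(k)}$ be the number at risk at the $k$th event and $x_k$ the value of $\hF$ just before it. Then $x_{k+1}-x_k=(1-x_k)/Y_{(k)}$. Discarding a negligible event, we may assume that $Y(\tau)\geq\eta^2n/2$ and $\hF(\tau)\geq\eta/2$.

Given the unlabelled data, $V$ is a polynomial of degree at most two in the labels, and $n^{1/2}\T_n$ is linear in them. The label of the $k$th event has the coefficient $a_k=w(x_k)-\sum_{l\leq k}w(x_l)/Y_{(l)}$. With $\omega(x)=\{(1-x)w(x)\}'$ we get
\[
a_{k+L}-a_k=\sum_{l=k}^{k+L-1}\omega(x_l)/Y_{(l)}+O(n^{-1}).
\]
By (A2), $t^T\omega$ is a nonzero polynomial. By compactness of the unit sphere there is an interval in $(0,\eta/2)$, of length bounded below, on which $t^T\omega$ has constant sign and $|t^T\omega|\asymp|t|$. It contains a run of $\asymp n$ consecutive $x_k$. Let $L=\lfloor c_0\min(n,n^{3/2}/|t|)\rfloor$ with a small constant $c_0$, so that $L\gtrsim n^\varepsilon$. For $k$ and $k+L$ in the run,
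\begin{equation}\label{eq:phase}
\vartheta_k:=n^{-1/2}|t^T(a_{k+L}-a_k)|\asymp\min(n^{-1/2}|t|,1),\qquad\vartheta_k\leq1 .
\end{equation}
Choose $N_0$ disjoint pairs $(k,k+L)$ in the run, where
\[
N_0=L\ \text{ if }|t|\leq n^{1/2-\varepsilon/4}\ \text{ (case 1)},\qquad N_0=\lceil n^{3\varepsilon/4}\rceil\ \text{ otherwise (case 2)}.
\]
This is possible since $N_0\leq L$ and the run has at least $2L$ elements.

\emph{Conditioning.} Up to order, our sample is an i.i.d.\ sample from $P$ conditioned on $\sum_iZ_i=n_1$, an event of probability at least $1/(n+1)$. In the i.i.d.\ sample the labels are independent given the unlabelled data, and those of events have success probabilities $\pi(X_i)$ bounded away from $0$ and $1$. Hence, outside an event that is negligible in both models, $\asymp N_0$ of the pairs carry two different labels.

Let $\mathcal G$ be generated by the unlabelled data, the labels outside the pairs and the sum of the labels within each pair. It determines $\sum_iZ_i$, so that the conditional law given $\mathcal G$ is the same in both models. Given $\mathcal G$, the first labels $B_k$ of the pairs with different labels are independent Bernoulli variables with parameters bounded away from $0$ and $1$. For any monomial $\Pi$ of bounded degree in the $B_k$, independence gives
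\begin{equation}\label{eq:mono}
|E[e^{\ii t^T\T_n}\Pi\mid\mathcal G]|\leq C\exp\Bigl(-C^{-1}\sum\vartheta_k^2\Bigr),
\end{equation}
the sum being over these pairs. By \eqref{eq:phase}, the sum is $\gtrsim|t|^2\geq\log^2n$ in case 1 and $\gtrsim n^{\varepsilon/4}$ in case 2. So \eqref{eq:mono} is negligible.

\emph{The nonlinear part.} In case 1 put $V_0=0$. Then $|t||V-V_0|=\tO(n^{-\varepsilon/4})$ by Lemma~\ref{lem:regular}. In case 2 let $V_0$ be the value of $V$ when all $B_k$ are zero, which is $\mathcal G$-measurable. Exchanging the labels of one pair changes $\widehat\pi_i$ at only $L$ events, each time by $O(n^{-1})$. It thus changes $\hS$ by $O(Ln^{-2})$, and it changes $n^{-r}\G h$ by $O(n^{-r-1/2})$. Therefore
\[
|t||V-V_0|\lesssim N_0\,(n^{-1/2}+n^{-\varepsilon})\lesssim n^{-\varepsilon/4}.
\]
In both cases, replacing $K(V)$ by its Taylor polynomial of degree $N$ at $V_0$ changes the expectation by $\tO(n^{-(N+1)\varepsilon/4})$. The Taylor polynomial is a sum of polynomially many monomials of degree at most $2N$ in the $B_k$, with polynomially bounded $\mathcal G$-measurable coefficients. Its contribution is negligible by \eqref{eq:mono}. Since $N$ is arbitrary, the lemma follows.
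\end{proof}

\subsection{An expansion for estimated rejection regions}\label{app:prop}

\begin{proposition}\label{prop}
The following expansions are uniform for $\theta$ and $p\in(0,1/2)$ in compact sets and for uniformly bounded $h$.

(a) If $\widehat\theta=\theta+n^{-1/2}\G h+\tO(n^{-1})$ with $\theta=(\Gamma,u)$, then
\begin{align*}
\Pr(\T_n\in R(\widehat\theta))=\Psi(u;\Sigma,\Gamma)&-\frac1{6\sqrt n}\sum_{a,b,c}(\gamma+3\rho)_{abc}\int_{R(\theta)}\partial_a\partial_b\partial_c\varphi_\Sigma\\
&-\frac1{\sqrt n}\sum_aP(h\ell_a)\cdot\nabla_\theta\int_{R(\theta)}\partial_a\varphi_\Sigma+\tO(n^{-1}).
\end{align*}
(b) If $\widetilde p=p+n^{-1}\G h+\tO(n^{-3/2})$ and $P(h\ell)=0$, then
\[
\Pr(\widehat p<\widetilde p)=p+n^{-1/2}e_1(p,D)+n^{-1}e_2(p,D)+\tO(n^{-3/2}).
\]
Here $e_1$ is a smooth function of $p$ and $\Lambda(D)$, the function $e_2$ is bounded and Lipschitz in $(p,D)$, and neither depends on $h$.
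\end{proposition}

\begin{proof}
\emph{Smoothing.} Let $r=1/2$ in (a) and $r=1$ in (b), and define $V$ as in Lemma~\ref{lem:high}. Up to a negligible event, the event in (b) is $\{\T_n\in R(\widehat\theta)\}$ with $\widehat\theta=(\hS,q_{\widetilde p}(\hS,\hS))$. In both parts $\widehat\theta=g(V)+\tO(n^{-r-1/2})$, where near the origin
\[
g(\zeta_1,\zeta_2)=\theta+\zeta_2\quad\text{in (a)},\qquad
g(\zeta_1,\zeta_2)=\bigl(\Sigma+\zeta_1,\ q_{p+\zeta_2}(\Sigma+\zeta_1,\Sigma+\zeta_1)\bigr)\quad\text{in (b)}.
\]
We extend $g$ so that it has compact range in the parameter set and bounded derivatives.

Fix a small $\varepsilon>0$, put $\lambda=n^{-r-1/2+2\varepsilon}$, and let $W$ be an independent standard normal vector. By the Lipschitz bound in Lemma~\ref{lem:regions}, our event lies, up to negligible events, between the two events $\{\T_n+\lambda W\in R(g_\pm(V))\}$ with $g_\pm=g\pm(0,\lambda\log^2n)$. The shift changes the coefficients found below by $O(\lambda\log^2n)$. As $\varepsilon$ is arbitrary, it suffices to expand the probabilities of these two events, and we write $g$ for $g_\pm$.

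Let $\chi$ be smooth with compact support and $\chi(x)=1$ for $|x|\leq2$. Put
\[
K(t,\zeta)=(2\pi)^{-m}\int_{R(g(\zeta))}e^{-\ii t^Tx}\chi(x/\log n)\dd x .
\]
By Fourier inversion the probability equals, up to a negligible term,
\begin{equation}\label{eq:fourier}
\int E\bigl[e^{\ii t^T\T_n}K(t,V)\bigr]e^{-\lambda^2|t|^2/2}\dd t .
\end{equation}
By Lemma~\ref{lem:regions}, the $\zeta$-derivatives of $K$ of order $j$ are bounded by $(\log n)^{C_j}(1+|t|)^j$. The range $|t|>n^{r+1/2-\varepsilon}$ in \eqref{eq:fourier} is negligible because of the Gaussian factor. The range $\log n\leq|t|\leq n^{r+1/2-\varepsilon}$ is negligible by Lemma~\ref{lem:high}.

\emph{Existence of the expansion.} For $|t|\leq\log n$ the Gaussian factor is $1+O(n^{-3/2})$. Since $V=\tO(n^{-1/2})$,
\begin{equation}\label{eq:taylor}
E\bigl[e^{\ii t^T\T_n}K(t,V)\bigr]=\sum_{|\nu|\leq2}\frac{\partial_\zeta^\nu K(t,0)}{\nu!}\,E\bigl[e^{\ii t^T\T_n}V^\nu\bigr]+\tO(n^{-3/2}).
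\end{equation}
Insert the regular expansions of $\T_n$ and $\hS$, expand $e^{\ii t^T(\T_n-\G\ell)}$ and apply Lemma~\ref{lem:low}. Each expectation on the right becomes $e^{-t^T\Sigma t/2}$ times a polynomial in $t$ and $n^{-1/2}$, up to $\tO(n^{-3/2})$. For every polynomial $Q$ we have, up to a negligible term,
\[
\int_{|t|\leq\log n}\partial^\nu_\zeta K(t,0)\,Q(\ii t)\,e^{-t^T\Sigma t/2}\dd t=\partial_\zeta^\nu\int_{R(g(\zeta))}Q(-\partial)\varphi_\Sigma\,\Big|_{\zeta=0},
\]
where Lemma~\ref{lem:regions} was used to remove $\chi$. This yields an expansion in powers of $n^{-1/2}$.

In (b), the only term of \eqref{eq:taylor} that contains $h$ and is not obviously $\tO(n^{-3/2})$ is a multiple of $n^{-1}E[e^{\ii t^T\T_n}\G h]$. It is $\tO(n^{-3/2})$ as well, by Lemma~\ref{lem:low} and $P(h\ell)=0$. The remaining terms involve only stable kernels. The coefficients of the expansion are thus finite sums of bounded Lipschitz functions of $D$ times smooth functions of $(p,\Sigma)$.

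\emph{The term of order $n^{-1/2}$.} The summands with $|\nu|=1$ give the last sum in (a), by the formula for $Q_0$ in Lemma~\ref{lem:low}. It remains to identify the $n^{-1/2}$ term of $Ee^{\ii t^T\T_n}$. For this we may fix $t$, $D$ and $\kappa$ and let $n\to\infty$. Write $B[x]=\sum B_{abc}x_ax_bx_c$.

Let $\psi_{(k)}$ be the conditional characteristic function, at $t$, of the increment at the $k$th event. The martingale property gives $E[e^{\ii t^T\T_n}/\prod_k\psi_{(k)}]=1$. By the Bernoulli cumulants and Lemma~\ref{lem:regular}(a), the bounded variable $\sum_k\log\psi_{(k)}$ equals $-\frac12t^T\hS t+\frac16n^{-1/2}\gamma[\ii t]+\tO(n^{-1})$. Hence
\[
e^{-t^T\Sigma t/2}=E\Bigl[e^{\ii t^T\T_n}\Bigl\{1+\tfrac12t^T(\hS-\Sigma)t-\tfrac16n^{-1/2}\gamma[\ii t]\Bigr\}\Bigr]+\tO(n^{-1}).
\]
By Lemmas~\ref{lem:regular} and~\ref{lem:low}, $n^{1/2}E[e^{\ii t^T\T_n}t^T(\hS-\Sigma)t]\to-\rho[\ii t]\,e^{-t^T\Sigma t/2}$. Therefore
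\[
Ee^{\ii t^T\T_n}=e^{-t^T\Sigma t/2}\bigl\{1+\tfrac16n^{-1/2}(\gamma+3\rho)[\ii t]\bigr\}+o(n^{-1/2}),
\]
which proves (a). The same computation in (b) gives the leading term $p$ and $e_1=\cH(\gamma)/6+\cF(\rho)$, with the functionals taken at level $p$.
\end{proof}

\subsection{Proof of Theorem \ref{th:wild}}

Write $\Gamma^M=\bar\Gamma+V$. Here $\bar\Gamma=\hS$ if $s_1=0$ and $\bar\Gamma=\hO$ otherwise, and $V=\sum_i(M_i^2-1)S_i$, where $S_i$ equals $n^{-1}\widehat w_i\widehat w_i^T\widehat\pi_i(1-\widehat\pi_i)$, $0$ or $\xi_i\xi_i^T$ in (i), (ii) or (iii). In all cases $S_i=O(n^{-1})$. We condition on data outside a negligible event and repeat the Fourier argument of Proposition~\ref{prop}(a) for $(\T_n^M,V)$. The cutoff $\chi$ is now justified by Bernstein's inequality. Let $\psi$ be the characteristic function of $M_1$, and let $E^M$ and $\Pr^M$ refer to the multipliers.

\emph{High frequencies.} We show that $E^M[e^{\ii t^T\T_n^M}K(t,V)]$ is negligible for $\log n\leq|t|\leq n^{1-\varepsilon}$, where $\varepsilon\leq1/4$. If $|t|\leq n^{1/2-\varepsilon/4}$, expand $K$ at $0$ as in case 1 of Lemma~\ref{lem:high}. Each monomial involves boundedly many multipliers, and the others contribute a factor of at most $C\exp(-t^T\hO t/4)$, which is negligible.

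For larger $|t|$ it suffices to find a set $I$ of $\lceil n^{3\varepsilon/4}\rceil$ indices with
\begin{equation}\label{eq:I}
1-|\psi(t^T\xi_i)|^2\gtrsim n^{-\varepsilon/2}\qquad(i\in I).
\end{equation}
Indeed, we may then condition on the other multipliers and expand $K$ at $V_0=\sum_{i\notin I}(M_i^2-1)S_i$. The variable $|t||V-V_0|$ is $O(n^{-\varepsilon/4})$ in every $L^N$, and the argument of case 2 applies.

Put $s=n^{-1/2}|t|$ and $z_i=t^T\xi_i/s$. The $z_i$ are bounded and their mean square is bounded below, so $|z_i|\asymp1$ for $\asymp n$ indices. These indices satisfy \eqref{eq:I} if $s$ is below a small constant. Under the first alternative in (A3) they do so for all larger $s$ as well.

It remains to treat $1\lesssim s\leq n^{1/2}$ under the second alternative. Let $\bar w=t^Tw/|t|$. The functions $\bar w(1-\pi)$ and $-\bar w\pi$ cannot both be constant on the interval in (A3). Otherwise their difference $\bar w$ would be a nonzero constant, and $\pi$ would be constant there. By compactness, one of the two has oscillation $\gtrsim1$. At the events of the corresponding group in this interval, $z_i$ equals that function at $X_i$ up to $\tO(n^{-1/2})$. Since $H_1,H_2$ are Lipschitz, only $\tO(1)$ observations lie between consecutive such events, so consecutive $z_i$ differ by $\tO(n^{-1})$. Hence the points $sz_i$ are $n^{-1/4}$-dense in an interval of length $\gtrsim1$.

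The function $\Delta(x)=(1-|\psi(x)|^2)^{1/2}=2^{-1/2}\|1-e^{\ii x(M_1-M_2)}\|_2$ is even, subadditive and Lipschitz, and $\Delta(x_0)>0$ for small $x_0>0$. Of any two points at distance $x_0$, one therefore satisfies $\Delta\geq\Delta(x_0)/2$. So our interval contains a subinterval of length $\gtrsim1$ on which $\Delta\gtrsim1$. It contains $\gtrsim n^{1/4}$ of the points $sz_i$, which proves \eqref{eq:I}.

\emph{Low frequencies.} For $|t|\leq\log n$, independence and Lemma~\ref{lem:regular}(a) give
\begin{align*}
E^Me^{\ii t^T\T_n^M}&=e^{-t^T\hO t/2}\bigl\{1+\tfrac16n^{-1/2}\mu_3\gamma[\ii t]\bigr\}+\tO(n^{-1}),\\
E^M[e^{\ii t^T\T_n^M}V]&=e^{-t^T\hO t/2}\,\mu_3\sum_i(\ii t^T\xi_i)S_i+\tO(n^{-1}),
\end{align*}
and $E^M|V|^2=O(n^{-1})$. By the same lemma, $\sum_i\xi_{i,a}S_{i,bc}=n^{-1/2}s_2\gamma_{abc}+\tO(n^{-1})$. For (i) the limit vanishes because $P(Z=1\mid X,\delta=1)=\pi(X)$. Inverting as before we obtain, for $u=q+\tO(n^{-1/2})$,
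\[
{\Pr}^M(f(\T_n^M,\Gamma^M)>u)=\Psi(u;\hO,\bar\Gamma)+n^{-1/2}e^M+\tO(n^{-1}),\qquad e^M=\mu_3\{\cH(\gamma)/6+s_2\cD_1(\gamma)\}.
\]

\emph{The level.} Since $\partial_u\Psi<0$, the critical value equals
\[
q_\alpha(\hO,\bar\Gamma)-n^{-1/2}e^M/\partial_u\Psi(q;\Sigma,\Sigma)+\tO(n^{-1}).
\]
Apply Proposition~\ref{prop}(a) to $\widehat\Gamma$ and this critical value. By Lemma~\ref{lem:regular}(a) and the chain rule, the coefficient of $n^{-1/2}$ is
\[
-e^M+\tfrac16\cH(\gamma+3\rho)+\cD_1(\rho+s_0\gamma)+\cD_2(\rho+\gamma)+\cD_3(\rho+s_1\gamma),
\]
which is \eqref{eq:e}. For a one-sided test with $m=1$ we have $J_1=\varphi_{\sigma^2}(z(\Gamma_1\Gamma_2/\Gamma_3)^{1/2})$. Hence $\cD_1(B)=\cD_2(B)=-\cD_3(B)=-Bz^2\varphi(z)/(2\sigma^3)$. Together with $\cH(B)=B(z^2-1)\varphi(z)/\sigma^3$ this gives \eqref{eq:e1}.\qed

\subsection{Proof of Theorem \ref{th:imp}}

By Theorem~\ref{th:wild} and continuity in $\kappa$, the limit in question is the value of $e$ at $\kappa_0$.

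(a) We first evaluate $\cF$ at $B_{abc}=w_a(0)\Sigma_{bc}$. Let $R=R(\Sigma,q)$, $L(x)=w(0)^T\Sigma^{-1}x$ and $Q(x)=x^T\Sigma^{-1}x$. Differentiating $\varphi_\Sigma$ gives
\[
\cH(B)=\int_RL\,(Q-m-2)\,\varphi_\Sigma .
\]
If all three arguments of $J_a$ are multiplied by $1+\epsilon$, the quantile is unchanged and $R$ becomes $(1+\epsilon)^{1/2}R$. Therefore
\[
(\cD_1+\cD_2+\cD_3)(B)=\frac12\int_RL\,(m+1-Q)\,\varphi_\Sigma,\qquad\text{and so}\qquad \cF(B)=-\frac12\int_RL\,\varphi_\Sigma .
\]
Now $L\varphi_\Sigma$ is minus the derivative of $\varphi_\Sigma$ in the direction $w(0)$. Since $f$ is nondecreasing in each coordinate and $f(x,\Sigma)\geq x_a/\Sigma_{aa}^{1/2}$, every line in this direction meets $R$ in an upper half-line or lies in $R$. Lines passing near the origin give proper half-lines. Integrating along the lines shows that $\cF(B)<0$.

Let $\tau=1/2$, $k=\min(\kappa_0,1-\kappa_0)/4$, and let $\epsilon>0$ be small. At $\kappa=\kappa_0$ define a design by
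\[
(\kappa_1H_1,\kappa_2H_2)=(2k,4k)\text{ on }(0,\epsilon],\qquad(2k,k)\text{ on }(\epsilon,3\epsilon],\qquad(k,k)\text{ on }(3\epsilon,\tau].
\]
On these intervals $(1-2\pi,v)$ equals $(1/3,4k/3)$, $(-1/3,2k/3)$ and $(0,k/2)$. Thus $\int(1-2\pi)v=0$ and $\int(1-2\pi)=-\epsilon/3$. From \eqref{eq:gamma} and \eqref{eq:rho} we obtain
\[
\gamma=O(\epsilon^2),\qquad\rho=\epsilon B/6+O(\epsilon^2).
\]
As $\epsilon\to0$, the matrix $\Sigma$ has a positive definite limit. Hence $e=\epsilon\cF(B)/6+O((1+\bar\mu)\epsilon^2)<0$ for small $\epsilon$, uniformly over the studentizations and $|\mu_3|\leq\bar\mu$. Interchanging the two coordinates in the design changes the signs of $\gamma$ and $\rho$ and gives $e>0$.

Finally, replace the jumps in $[0,\tau)$ by linear pieces on short intervals. If these are short enough, the sign of $e$ is preserved, and the second alternative in (A3) holds.

(b) The ratio $H_1/H_2$ is bounded away from $0$ and $\infty$. So $\gamma>0$ for $\kappa$ near $0$ and $\gamma<0$ for $\kappa$ near $1$, and $\gamma=0$ at some $\kappa_0$. By \eqref{eq:e1}, $e=-\varphi(z)\rho/(2\sigma^3)$ there, for all multipliers and studentizations.

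On the time scale $s=A(x)$ put $b=1-2\pi$ and $\bar v=y_1y_2/y$. Then $\int b\bar v\dd s=\gamma=0$, and Fubini's theorem gives
\[
\rho=-\frac12\int_0^{A(\tau)}b(s)\,g(s)\,\bar v(s)\dd s,\qquad g(s)=s+\frac1{\bar v(s)}\int_s^{A(\tau)}\bar v .
\]
Since $\bar v$ is strictly decreasing, $g$ is strictly increasing. The function $b$ is nondecreasing and not almost everywhere constant. Chebyshev's covariance inequality yields $\int bg\bar v>0$. Hence $\rho<0$ and $e>0$.\qed

\subsection{Proof of Theorems \ref{th:third} and \ref{th:power}}

Given the data, the bootstrap sample follows a null model with design $\hD$. By Lemma~\ref{lem:regular}(b), Proposition~\ref{prop} applies to it outside a negligible event, with constants that do not depend on the data.

\emph{The test $\phi^*_{n,\alpha}$.} Proposition~\ref{prop}(a) with $\widehat\theta=(\hS,u)$ gives
\begin{equation}\label{eq:plain}
\Pr(f(\T_n,\hS)>u)=\Psi(u;\Sigma,\Sigma)+n^{-1/2}e_0(u,\Lambda(D))+\tO(n^{-1})
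\end{equation}
with a smooth function $e_0$. Put $u_n(D)=q-n^{-1/2}e_0(q,\Lambda(D))/\partial_u\Psi(q;\Sigma,\Sigma)$. At $u=u_n(D)$ the right side of \eqref{eq:plain} is $\alpha+\tO(n^{-1})$. Applying \eqref{eq:plain} to $\hD$, and then Lemma~\ref{lem:regular}(b), we see that the bootstrap critical value is
\[
u_n(\hD)+\tO(n^{-1})=u_n(D)+n^{-1/2}\G h+\tO(n^{-1}),\qquad P(h\ell)=0 .
\]
By Proposition~\ref{prop}(a), the term $n^{-1/2}\G h$ does not alter the expansion \eqref{eq:plain}. The level is therefore $\alpha+\tO(n^{-1})$.

\emph{The test $\phi^{**}_{n,\alpha}$.} With the coefficients of Proposition~\ref{prop}(b) put
\[
p_n(D)=\alpha-n^{-1/2}e_1(\alpha,D)-n^{-1}(e_2-e_1\partial_pe_1)(\alpha,D).
\]
At $p=p_n(D)+x$, the function $p+n^{-1/2}e_1(p,D)+n^{-1}e_2(p,D)$ equals $\alpha+x+O(n^{-1/2}|x|+n^{-3/2})$. Proposition~\ref{prop}(b) for the design $\hD$, with $h=0$, thus shows that the bootstrap $\alpha$-quantile is $\widetilde p=p_n(\hD)+\tO(n^{-3/2})$.

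By Lemma~\ref{lem:regular}(b), we have $e_1(\alpha,\hD)=e_1(\alpha,D)-n^{-1/2}\G h+\tO(n^{-1})$ with a bounded $h$ satisfying $P(h\ell)=0$. By the same lemma and the Lipschitz property of $e_2$, the coefficient of $n^{-1}$ in $p_n$ changes by $\tO(n^{-1/2})$ when $D$ is replaced by $\hD$. Hence
\[
\widetilde p=p_n(D)+n^{-1}\G h+\tO(n^{-3/2}).
\]
A second application of Proposition~\ref{prop}(b), now for the design $D$, gives $\Pr(\widehat p<\widetilde p)=\alpha+\tO(n^{-3/2})$. All bounds are uniform under (A1), and Theorem~\ref{th:third} follows.

\emph{Power.} Under the null hypothesis both tests compare $f(\T_n,\hS)$ with a critical value $q+o_P(1)$. By \eqref{eq:plain}, the limit law of this statistic has no atom at the limit of $q$. This proves Theorem~\ref{th:power}(a) under the null hypothesis, and contiguity transfers it to the alternatives.

In the situation of (b), $\hF(t_0)$ is at least the proportion of observed events, $1-\hF(t_0)\geq Y(t_0)/n$, and $\widehat H_j\geq Y_j(t_0)/n_j$ on $[0,\hF(t_0)]$ by \eqref{eq:KM}. With probability tending to one, $\hD$ therefore satisfies (A1) for some fixed $\eta>0$. The bootstrap sample still follows a null model, so the critical value of $\phi^*_{n,\alpha}$ stays bounded and $\widetilde p\to\alpha$ in probability. Since $f\leq f_{\rm two}$, we have $\Psi(u;\Gamma,\Gamma)\leq\Pr(\chi^2_m>u^2)$ for $u>0$. Thus $f(\T_n,\hS)\to\infty$ implies $\widehat p\to0$, and both tests are consistent.\qed

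\end{document}
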